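# Robustness Guarantees for Gaussian Process Classification in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the range of the class probabilities of a Gaussian Process Classification (GPC) model over a convex set $T\subseteq\mathbb R^d$ around a test point. Known complete methods take time exponential in $d$. We show that noise in the test point removes this cost. Let $T$ lie within Euclidean distance $r$ of the test point, and let each coordinate of that point carry Gaussian noise of standard deviation $\tau$. We give a randomised branch and bound algorithm that is sound at every test point and never sees the noiseless input. For $r/\tau\le d^{1/3}$ it runs, with high probability, in time $d^{O(1)}\exp(O(r^2/\tau^2))$. This holds for every model of polynomial size with a standard radial kernel, when the tolerance is any fixed fraction of the local variation of the latent mean and covariance. For models of any size, the exponent grows by a polylogarithmic factor. Conversely, the same problem is NP-hard without noise, and the exponent $r^2/\tau^2$ is optimal under the Gap Exponential Time Hypothesis. Under that hypothesis, polynomial time is attainable exactly up to $r=O(\tau\sqrt{\log d})$.

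## 1 INTRODUCTION

An unsuccessful attack does not show that a classifier is robust, so safety arguments need methods that account for every admissible perturbation. For Gaussian Process Classification (GPC), Blaas et al. (2020) gave such a method. It computes the smallest and largest class probability over a region to any tolerance, and it finds adversarial examples that gradient attacks miss. Its worst-case cost is exponential in the number of perturbed features and in the number of classes, and its safety analysis of images is limited to a few pixels. This leaves open whether a GPC model can be verified in its full input dimension.

In this work we answer the question in the setting of smoothed analysis (Spielman and Teng, 2004). The training set, the trained model and the underlying input are arbitrary, and the only assumption on the test point is that it is observed with Gaussian noise. We find that the cost of verification is governed by the ratio of the perturbation radius to the noise level, and that the dimension enters only polynomially.

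Specifically, we write each latent mean and covariance as the Gaussian smoothing of another function, by running the heat equation backwards on a polynomial approximation. Gradients of that function at random points control the gradients of the model throughout the region, and we branch along them. The depth of the search depends on the length of the sampled gradients. Our main estimate shows that at a noisy test point they are not much longer than the true gradients, in any dimension.

The contributions are as follows:

- We give an algorithm that computes GPC probability ranges over any convex set, including $L_\infty$ balls, for any number of classes.
- We prove that its smoothed running time is polynomial for models of polynomial size and quasi-polynomial in general, at fixed relative tolerance and radius $O(\tau\sqrt{\log d})$.
- We prove that the noise is necessary, that the dependence on the radius is optimal, and that the quasi-polynomial bound cannot be made polynomial, under standard complexity assumptions.

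**Related Work** Cardelli et al. (2019) bound the probability that a posterior sample varies over a region, and Smith et al. (2023) bound the latent mean under $L_0$ attacks. Patanè et al. (2022) extend the complete method of Blaas et al. (2020) to further kernels and to regression. Like the original, it subdivides the input space and has no subexponential guarantee.

Dimension-free algorithms exist for the mode of a kernel density estimate (Lee et al., 2019), where all weights are positive. They also exist for polynomial optimisation with error relative to the Frobenius norm (Bakshi et al., 2024; Malavolta, 2026). The latter take time exponential in a power of the ratio of that norm to the tolerance, which for a GP can grow polynomially with the training set. Our exponent depends on the norm of the model only through its logarithm.

Randomised smoothing (Cohen et al., 2019) also certifies radii comparable to the noise in one coordinate, but it certifies a modified classifier and is not complete. Awasthi et al. (2019) relate attacks to polynomial optimisation and obtain approximation factors for quadratic classifiers. Lange et al. (2026) need the range of a polynomial on balls around Gaussian points, and use a proxy because that range is NP-hard to compute in the worst case.

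Several of our ingredients have precedents. Sampled gradients are used in nonsmooth optimisation (Burke et al., 2005), and Hayakawa et al. (2023) use hypercontractivity to place a mean in a random convex hull. Describing a function through a small set of gradients is the idea of Chatterjee and Dembo (2016), and our depth bound is an energy increment argument as in Frieze and Kannan (1999). Rotations of Gaussian vectors are used as in Pisier (1986) and, for polynomials, Kane (2011). Extrapolation of a noise operator in its parameter appears in Eskenazis and Ivanisvili (2020).

## 2 GAUSSIAN PROCESS CLASSIFICATION MODELS

Consider training inputs $x_1,\dots,x_n\in\mathbb R^d$ with labels in $\{1,\dots,C\}$, and write $|\cdot|$ for the Euclidean norm. We take the prior covariance to be a multiple of $\kappa(|x-x'|^2)$, where

$$\kappa(z)=\int_0^\infty e^{-tz}\,\nu(dt)$$

for a probability measure $\nu$. These are all the continuous radial correlation functions that are valid in every dimension (Schoenberg, 1938). They include the squared exponential, Matérn and rational quadratic kernels. Separate length-scales can be absorbed by rescaling the coordinates.

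A Gaussian approximation of the posterior gives the class probabilities

$$\pi^c(x)=\int\sigma^c(f)\,\mathcal N(f\mid\mu(x),\Sigma(x))\,df ,$$

where $\sigma^c$ is the softmax, logistic or probit likelihood. We call the entries of $\mu$ and $\Sigma$ the *latent moments*. There are at most $2C^2$ of them. For Laplace, Expectation Propagation and variational approximations (Rasmussen and Williams, 2006), each has the form

$$F(x)=\sum_{i,j=0}^n W_{ij}\,\kappa_i(x)\kappa_j(x),\qquad \kappa_0=1,\quad \kappa_i(x)=\kappa(|x-x_i|^2).\tag{1}$$

We allow arbitrary real weights $W_{ij}$. We assume that the $\kappa_i$ are Lipschitz, which for Matérn kernels means smoothness at least $1/2$.

## 3 ADVERSARIAL ROBUSTNESS AT NOISY TEST POINTS

Let $\mathbb B(x,r)$ be the closed Euclidean ball, and let $T$ be a closed convex set with $x^*\in T\subseteq\mathbb B(x^*,r)$. The set may depend on $x^*$ in any way. An $L_\infty$ ball of radius $\gamma$ has $r=\gamma\sqrt d$. Following Blaas et al. (2020), we seek

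$$\pi^c_{\min}(T)=\min_{x\in T}\pi^c(x),\qquad \pi^c_{\max}(T)=\max_{x\in T}\pi^c(x).$$

**Definition 1 (Noisy Test Point).** A test point is *$\tau$-noisy* if $x^*=x_0+\tau g$, where $g$ is a standard Gaussian vector independent of $x_0$ and of the model.

The algorithm receives $x^*$ and $\tau$ but not $x_0$. Our results therefore apply to any unknown test distribution convolved with Gaussian noise. Excess noise can be absorbed into $x_0$, so we assume $K:=r/\tau\ge1$.

**Definition 2 (Latent Variation).** The *latent variation* $\Delta$ is the largest value of $F(x)-F(x')$ over latent moments $F$ and points $x,x'\in\mathbb B(x^*,r)$.

This is a local quantity. It is at most twice the largest absolute value of a latent moment on the ball, however large the weights in Eqn (1) are. The algorithm does not need to know it.

**Definition 3 (Latent Cover).** A finite set $X\subseteq T$ is an *$\epsilon$-cover* if for every $x\in T$ there is $x'\in X$ with $|F(x)-F(x')|\le\epsilon$ for all latent moments $F$.

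Let $B\ge2$ be such that $\sum_{i,j}|W_{ij}|\le B$ for each latent moment and each $\kappa_i$ is $(B/r)$-Lipschitz. For a tolerance $\epsilon$ and a failure probability $\delta$, both in $(0,1/2)$, put

$$\Lambda=\log\frac{ndCB}{\epsilon\delta},\qquad k_0=1+\frac{\Lambda}{\log\big(2+d/(K^2+\Lambda)\big)}.$$

Always $k_0=O(\Lambda)$. Moreover $k_0=O(1)$ when $\Lambda=O(\log d)$ and $K\le d^{1/3}$.

Running times count arithmetic operations, Gaussian draws, evaluations of derivatives of $\kappa$, and calls to a convex solver. The solver returns the point nearest to $x^*$ in the intersection of $T$ with given half-spaces, or reports that there is none. For a box this is a convex quadratic programme.

## 4 BOUNDS FOR THE LATENT MOMENTS

In this section we construct an $\epsilon$-cover. We rescale the inputs so that $\tau=1$ and $r=K$. The symbols $A_1,A_2,A_3$ denote sufficiently large absolute constants. All proofs are in the Supplementary Material.

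**Outline of Approach** In high dimension, the distances from a noisy test point to the training inputs concentrate. Each latent moment is therefore close to a polynomial of low degree. We sample a finite set of vectors $V$ such that these polynomials change little along any displacement that is nearly orthogonal to all of $V$. We then cut $T$ by half-spaces normal to the vectors of $V$. Each cut pushes the nearest point of a region away from $x^*$, which bounds the number of successive cuts.

**Computation of Bounds** Set

$$\lambda=A_1\sqrt\Lambda,\qquad\beta=\frac{12(\lambda+K)}{\sqrt d},\qquad\eta=\frac{\epsilon}{4K}.$$

If $\beta>1/4$, the dimension is small enough for a grid. We therefore assume $\beta\le1/4$ in Propositions 1–4, and set

$$D=\left\lceil\frac{\log(12B/\eta)}{\log(1/(2\beta))}\right\rceil,\qquad k=4D .$$

Then $k\le20\Lambda$ and $k=O(k_0)$.

**Proposition 1.** *Let $m_1,\dots,m_n\ge d/4$. In Eqn (1), replace each $\kappa_i$, $i\ge1$, by the order-$D$ Taylor polynomial of $\kappa$ at $m_i$, evaluated at $|x-x_i|^2$. The result is a polynomial $P$ of degree at most $k$. It satisfies $|F(x)-P(x)|\le\eta$ and $|\nabla F(x)-\nabla P(x)|\le\eta$ whenever*

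$$\big||x-x_i|-\sqrt{m_i}\big|\le2(\lambda+K)\quad\text{for all }i .$$

Let $P_F$ be this polynomial for $m_i=|x^*-x_i|^2$. The algorithm checks that these numbers are at least $d/4$, so $P_F$ approximates $F$ on $\mathbb B(x^*,K)$. Next set

$$R=A_2\big(kK+k^3\sqrt\Lambda\big),\qquad\rho=\frac KR,\qquad M=\Big\lceil A_3\,dR^2\,e^{(R+3\sqrt k)^2/2}\Big\rceil .$$

Writing $\nabla^2$ for the Laplacian, define

$$H_F=e^{-\rho^2\nabla^2/2}P_F=\sum_{j\ge0}\frac{(-\rho^2/2)^j}{j!}(\nabla^2)^jP_F .$$

The sum is finite, and for a standard Gaussian vector $w$,

$$\mathbb E\,H_F(x+\rho w)=P_F(x)\quad\text{for every }x.\tag{2}$$

We draw independent standard Gaussian vectors $w_1,\dots,w_M$ and let

$$V=\{\nabla H_F(x^*+\rho w_m):\ F\text{ a latent moment},\ m\le M\},\qquad\Gamma=\max_{v\in V}|v| .$$

**Proposition 2.** *Fix any $x^*$ with $|x^*-x_i|^2\ge d/4$ for all $i$. With probability at least $1-\delta$ over the samples, all latent moments $F$ and all $x,x'\in\mathbb B(x^*,K)$ satisfy*

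$$|F(x)-F(x')|\le2\max_{v\in V}|\langle v,x-x'\rangle|+\epsilon/2.\tag{3}$$

**Branch and Bound Algorithm** Eqn (3) bounds all latent moments on a polyhedral cell around any chosen point. Algorithm 1 uses this bound at the point of a region nearest to $x^*$, and branches on the ways of leaving the cell.

Its fallback is the *grid cover*. This splits the cube of side $2r$ centred at $x^*$ into equal cubes of diameter at most $\epsilon r/(2B^2)$, and takes one point of $T$ from each cube that meets $T$.

> **Algorithm 1** Branch and bound for an $\epsilon$-cover
>
> **Input:** model, test point $x^*$, region $T$, parameters $r,\tau,\epsilon,\delta$
>
> 1. If $\beta>1/4$, or $|x^*-x_i|^2<d/4$ for some $i$, return the grid cover.
> 2. Sample $V$. Set $X\leftarrow\emptyset$ and start a stack containing $T$.
> 3. While the stack is not empty, remove a region $U$. If $U\ne\emptyset$:
>    - find the point $x_U\in U$ nearest to $x^*$ and add it to $X$;
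>    - for each $v\in V\cup(-V)$, push $\{x\in U:\langle v,x-x_U\rangle\ge\epsilon/4\}$.
> 4. Return $X$.

**Proposition 3.** *Every non-empty region in the search tree has depth at most $16\Gamma^2K^2/\epsilon^2$. If Eqn (3) holds, the output is an $\epsilon$-cover.*

**Computational Complexity** It remains to bound $\Gamma$. The sample points are at distance about $\rho\sqrt d$ from $x^*$, typically far outside $T$. At a worst-case test point, their gradients can exceed all gradients on the ball by a power of $d$. This already happens for a quadratic form at the origin. The next result is the only one that uses the noise.

**Proposition 4.** *Let $x^*$ be $1$-noisy. With probability at least $1-\delta$ over the noise and the samples, Algorithm 1 passes line 1 and*

$$\Gamma=O\big(k^2(\Delta+\epsilon)/K\big).$$

The bound has the same order as Markov's inequality for the gradient of $P_F$ inside the ball. Combining the four propositions gives our main algorithmic result.

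**Theorem 1.** *For every model of Section 2 and every region $T$ of Section 3, the following hold.*

*(a) For every test point, Algorithm 1 terminates. It returns an $\epsilon$-cover with probability at least $1-\delta$ over its own samples.*

*(b) For every $x_0$, if $x^*$ is $\tau$-noisy, then with probability at least $1-\delta$ the running time is*

$$\exp\Big(O\big(k_0^{10}\,(K^2+\Lambda)\,(1+\Delta/\epsilon)^2\big)\Big).\tag{4}$$

By part (a), a wrong noise model can slow the algorithm down but does not weaken its guarantee.

## 5 BINARY AND MULTICLASS CLASSIFICATION

We now pass from latent moments to class probabilities. The constant in the next bound does not depend on $C$.

**Proposition 5.** *For all $x,x'$ and every class $c$,*

$$|\pi^c(x)-\pi^c(x')|\le2\max_F|F(x)-F(x')| .$$

Evaluating the model on a cover therefore approximates the whole set of probability vectors reachable in $T$.

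**Theorem 2.** *There is a randomised algorithm that returns, for every class $c$, intervals of length $\epsilon$ for $\pi^c_{\min}(T)$ and $\pi^c_{\max}(T)$. At every test point, all intervals are correct with probability at least $1-\delta$. At a $\tau$-noisy test point, the running time is bounded by Eqn (4) with probability at least $1-\delta$.*

*In particular, suppose that $n,C,B,1/\epsilon,1/\delta\le d^{O(1)}$ and $r/\tau\le d^{1/3}$. If $\epsilon\ge\epsilon_0\Delta$ for an arbitrarily small fixed $\epsilon_0>0$, this bound is*

$$d^{O(1)}\exp\big(O(r^2/\tau^2)\big).$$

The last condition holds, for instance, for a fixed tolerance and latent moments that are bounded on the ball. The same cover determines, up to $O(\epsilon)$, the largest change of any class probability and the smallest margin of the predicted class. These are the quantities behind the notions of local robustness and local safety of Blaas et al. (2020).

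## 6 HARDNESS RESULTS

We use the randomised Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{o(N)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ for which the following holds. Consider computing $\pi^1_{\max}(T)$ to within $\epsilon$, where $T$ is an $L_\infty$ ball and $\epsilon\ge\epsilon_0\Delta$. The model is binary, with squared exponential kernel, logistic likelihood and Laplace approximation.*

*(i) At worst-case test points the problem is NP-hard, even if $n,B,1/\epsilon\le d^{O(1)}$.*

*Now assume Gap-ETH, and consider algorithms that succeed with probability $2/3$ at a $\tau$-noisy test point.*

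*(ii) Even if $n,B,1/\epsilon\le d^{O(1)}$ and $K\le d^{1/3}$, no algorithm runs in time $d^{O(1)}\exp(o(K^2))$. Nor does any run in polynomial time for all $K\le\omega(d)\sqrt{\log d}$, where $\omega$ is any efficiently computable function tending to infinity.*

*(iii) For unrestricted $n$, no algorithm runs in time $\exp(O(\Lambda^{2-\alpha}))$ for any fixed $\alpha>0$, even if $K=1$ and $\delta=1/3$.*

Parts (i) and (ii) lie in the parameter range of the second half of Theorem 2. In that range the smoothed complexity is therefore $d^{O(1)}\exp(\Theta(r^2/\tau^2))$. Part (iii) shows that the dependence on $k_0$ in Eqn (4) cannot be dropped.

## 7 CONCLUSION

At fixed relative tolerance, the cost of verifying a GPC model at a noisy input is set by the ratio of the perturbation radius to the noise level. For models of polynomial size, the threshold for polynomial time is $r\asymp\tau\sqrt{\log d}$.

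The results are asymptotic, and we have neither optimised the constants nor implemented the algorithm. The bound in Eqn (4) is also weak when the latent variation is much larger than the tolerance. We do not know whether its exponential dependence on $\Delta/\epsilon$ is necessary.

---

# Supplementary Material

Section A collects the tools we use. Section B proves the results on latent moments, Section C those on class probabilities, and Section D the lower bounds.

## A AUXILIARY RESULTS

We use four standard facts. Throughout, $g$ is a standard Gaussian vector.

**(F1) Hypercontractivity** (O'Donnell, 2014). If $Y$ is a polynomial of degree at most $k$ in $g$, then $\mathbb EY^4\le9^k(\mathbb EY^2)^2$.

**(F2) Markov's inequality for polynomials** (Kellogg, 1928). On a Euclidean ball of radius $L$ in any dimension, a polynomial $Q$ of degree at most $k$ satisfies $\max|\nabla Q|\le(k^2/L)\max|Q|$.

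**(F3) Concentration** (Ledoux, 2001). If $\varphi$ is $1$-Lipschitz, then $\operatorname{Var}\varphi(g)\le1$ and $\Pr(|\varphi(g)-\mathbb E\varphi(g)|>t)\le2e^{-t^2/2}$. If $\Pr(g\in S)\ge1/2$, then $\Pr(\operatorname{dist}(g,S)>t)\le e^{-t^2/2}$.

**(F4) Nets** (Blumer et al., 1989). Fix a distribution on $\mathbb R^d$ and $q\le1/2$. With probability at least $1-\delta$, a sample of size $O(q^{-1}(d\log(1/q)+\log(1/\delta)))$ meets every half-space of probability at least $q$.

**Lemma 1.** *If $Y$ is a polynomial of degree at most $k$ in $g$, then $\Pr(|Y|\ge|\mathbb EY|/2)\ge9^{-k}/2$.*

*Proof.* We may assume $Y\not\equiv0$. By the Paley–Zygmund inequality and (F1), $\Pr(Y^2\ge\mathbb EY^2/4)\ge\frac9{16}9^{-k}$. Also $\mathbb EY^2\ge(\mathbb EY)^2$. ∎

**Lemma 2.** *Let all polynomials below have degree at most $k$.*

*(a) If a univariate polynomial is bounded in absolute value by $1$ on an interval of half-length $L$, then it is bounded by $e^{k^2h/L}$ within distance $h$ of that interval.*

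*(b) For a polynomial $Q$ on $\mathbb R^d$, let $G(x)=\max_{\mathbb B(x,K)}|\nabla Q|$. Then $|\nabla Q|\le e^{k^2h/K}G(x)$ on $\mathbb B(x,K+h)$. If $Q$ is not constant, $\log G$ is $(k^2/K)$-Lipschitz.*

*(c) Let $a_j=1-j\rho^2/2$ for $0\le j\le2k^2$, and $a_*=\sqrt{1+\rho^2}$. Every univariate polynomial $\Psi$ satisfies $|\Psi(a_*)|\le2e\max_j|\Psi(a_j)|$.*

*Proof.* (a) By (F2), the $j$-th derivative is at most $(k^2/L)^j$ on the interval. Sum the Taylor series at an endpoint.

(b) Apply (a) to $t\mapsto\langle\nabla Q(x+tu),u'\rangle$ for unit vectors $u,u'$. The Lipschitz bound follows from $\mathbb B(x',K)\subseteq\mathbb B(x,K+|x-x'|)$.

(c) Let $S$ be the maximum of $|\Psi|$ on $I=[1-k^2\rho^2,1]$. By (F2), $|\Psi'|\le2S/\rho^2$ on $I$. Every point of $I$ is within $\rho^2/4$ of some $a_j$, so $S\le2\max_j|\Psi(a_j)|$. Since $a_*-1\le\rho^2/2$, part (a) gives $|\Psi(a_*)|\le eS$. ∎

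The next lemma is the Maurey–Pisier argument (Pisier, 1986), applied to a short arc.

**Lemma 3.** *Let $\varphi$ be $L$-Lipschitz and $g(t)=g\cos t+g'\sin t$, where $g'$ is an independent copy of $g$. For $\psi>0$,*

$$\Pr\big(\varphi(g(\psi))-\varphi(g)>1\big)\le\exp\big(-1/(2L^2\psi^2)\big).$$

*Proof.* Suppose first that $\varphi$ is smooth. The difference equals $\int_0^\psi\langle\nabla\varphi(g(t)),\dot g(t)\rangle\,dt$. For each $t$, the vectors $g(t)$ and $\dot g(t)$ are independent and standard Gaussian. Jensen's inequality therefore gives

$$\mathbb E\,e^{s(\varphi(g(\psi))-\varphi(g))}\le e^{s^2L^2\psi^2/2}.$$

This extends to all $L$-Lipschitz functions by uniform approximation. Apply the Chernoff bound with $s=1/(L^2\psi^2)$. ∎

## B PROOFS FOR THE LATENT MOMENT BOUNDS

### B.1 Proof of Proposition 1

Write $|x-x_i|^2=m_i(1+\zeta)$. By hypothesis, $|x-x_i|/\sqrt{m_i}$ differs from $1$ by at most $4(\lambda+K)/\sqrt d=\beta/3$. Hence $|\zeta|\le\beta$. Also $|\nabla\zeta|=2|x-x_i|/m_i\le5/\sqrt d\le1$, since $\beta\le1/4$ forces $d\ge48^2$. In the expansion

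$$\kappa(m_i(1+\zeta))=\sum_{j\ge0}(-\zeta)^j\int\frac{(tm_i)^je^{-tm_i}}{j!}\,\nu(dt),$$

every integral lies in $[0,1]$. The truncation $p_i$ at order $D$ therefore satisfies $|p_i|\le2$, $|\nabla p_i|\le2$ and

$$|\kappa_i-p_i|,\ |\nabla\kappa_i-\nabla p_i|\ \le\ \sum_{j>D}j\beta^{j-1}\le2(2\beta)^D .$$

With $p_0=1$ and $|\kappa_i|\le1$, the product rule bounds the error of $p_ip_j$, in value and in gradient, by $12(2\beta)^D$. Summing against the weights gives $12B(2\beta)^D\le\eta$. Each $p_ip_j$ has degree at most $4D=k$. ∎

### B.2 Proof of Proposition 2

Put $t=3\sqrt k$ and $q=e^{-(R+t)^2/2}$. For each $F$, apply (F4) to the law of $\nabla H_F(x^*+\rho w)$. Both $\log(1/q)$ and $\log(2C^2/\delta)$ are $O(R^2)$. So for large $A_3$, with probability at least $1-\delta$, the set $V$ meets every half-space that has probability at least $q$ under one of these laws. We work on this event.

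Fix $F$, a point $x\in\mathbb B(x^*,K)$ and a vector $u$. Set

$$a=\langle\nabla P_F(x),u\rangle,\qquad b=(x-x^*)/\rho,\qquad Y(w)=\langle\nabla H_F(x^*+\rho w),u\rangle .$$

Then $|b|\le R$, and $\mathbb EY(b+w)=a$ by Eqn (2). By Lemma 1, one of the two sets $S=\{w:\pm Y(w)\ge|a|/2\}$ satisfies $\Pr(b+w\in S)\ge9^{-k}/4$. Moreover,

$$\Pr(\langle b,w\rangle>tR)\le e^{-t^2/2}\le9^{-k}/8 .$$

A change of variables gives

$$\Pr(w\in S)=\mathbb E\Big[\mathbf 1_S(b+w)\,e^{-\langle b,w\rangle-|b|^2/2}\Big]\ge\frac{9^{-k}}8\,e^{-tR-R^2/2}\ge q .$$

So $V$ meets the corresponding half-space $\{v:\pm\langle v,u\rangle\ge|a|/2\}$. That is,

$$|\langle\nabla P_F(x),u\rangle|\le2\max_{v\in V}|\langle v,u\rangle| .$$

This holds for all $F$, $x$ and $u$ simultaneously. Integrating along a segment in the ball gives $|P_F(x)-P_F(x')|\le2\max_{v\in V}|\langle v,x-x'\rangle|$. By Proposition 1, replacing $P_F$ with $F$ costs at most $2\eta\le\epsilon/2$. ∎

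### B.3 Proof of Proposition 3

Let $U'$ be a non-empty child of $U$. Its defining half-space gives $|x_{U'}-x_U|\ge\epsilon/(4\Gamma)$. The point $x_U$ is the projection of $x^*$ on the convex set $U$, and $x_{U'}\in U$. Hence

$$|x_{U'}-x^*|^2\ge|x_U-x^*|^2+|x_{U'}-x_U|^2\ge|x_U-x^*|^2+\frac{\epsilon^2}{16\Gamma^2}.$$

All these squared distances are at most $K^2$, which proves the depth bound.

Given $x\in T$, let $U$ be a deepest region containing $x$. Then $x$ lies in no child of $U$, so $|\langle v,x-x_U\rangle|<\epsilon/4$ for all $v\in V$. Eqn (3) gives $|F(x)-F(x_U)|\le\epsilon$ for every $F$. ∎

### B.4 Proof of Proposition 4

Condition on $x_0$ and translate it to the origin, so that $x^*$ is standard Gaussian. We will bound $\nabla H_F$ through values of $\nabla P_F$ near points that are strongly correlated with $x^*$ and have the same law.

**Step 1: a polynomial independent of the noise.** Let $\bar m_i=\mathbb E|x^*-x_i|^2\ge d$, and let $Q_F$ be the polynomial of Proposition 1 with centres $\bar m_i$. Define

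$$G_F(x)=\max_{\mathbb B(x,K)}|\nabla Q_F|,\qquad\Omega=\big\{x:\big||x-x_i|-\sqrt{\bar m_i}\big|\le\lambda\text{ for all }i\big\}.$$

By (F3), $\mathbb E|x^*-x_i|$ is within $1$ of $\sqrt{\bar m_i}$, and $\Pr(x^*\notin\Omega)\le2ne^{-(\lambda-1)^2/2}$.

If $x^*\in\Omega$, then $|x^*-x_i|\ge\sqrt d-\lambda\ge\sqrt d/2$, so the algorithm passes line 1. Proposition 1 then applies to both $P_F$ and $Q_F$, and gives

$$|\nabla P_F(x+y)-\nabla Q_F(x+y)|\le2\eta\qquad(x\in\Omega,\ |y|\le2K).\tag{5}$$

**Step 2: correlated copies of the test point.** Let $w,w'$ be independent standard Gaussian vectors, independent of $x^*$. Take $a_j,a_*$ from Lemma 2(c). Since $k\rho\le1/A_2$, all $a_j$ lie in $[0,1]$. Put

$$\tilde g=\frac{x^*+\rho w}{a_*},\qquad g_j=a_j\tilde g+\sqrt{1-a_j^2}\,w' .$$

Each $g_j$ is standard Gaussian. The pair $(x^*,g_j)$ has the law of $(g,g(\psi_j))$ in Lemma 3, where $\cos\psi_j=a_j/a_*\ge1-2k^2\rho^2$. Hence $\psi_j\le3k\rho$.

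Let $E_j$ be the event that $x^*,g_j\in\Omega$ and $G_F(g_j)\le e\,G_F(x^*)$ for all $F$. The inequality is trivial if $Q_F$ is constant. Otherwise, Lemma 2(b) shows that $\log G_F$ is $L$-Lipschitz with $L=k^2/K$, and

$$L\psi_j\le\frac{3k^3}R\le\frac3{A_2\sqrt\Lambda}.$$

Lemma 3 and a union bound give

$$\Pr(E_j^c)\le p:=4ne^{-(\lambda-1)^2/2}+2C^2e^{-A_2^2\Lambda/18}.$$

Call a pair $(x^*,w)$ *good* if $\Pr_{w'}(E_j^c)<9^{-k}/2$ for every $j$. Call $x^*$ *good* if $(x^*,w)$ is good with probability at least $1/2$ over $w$. Two applications of the first moment bound give

$$\Pr(x^*\text{ is not good})\le4(2k^2+1)\,9^k\,p\le\delta/2 .$$

The last inequality holds for large $A_1,A_2$, because $k\le20\Lambda$ whatever these constants are. Every good $x^*$ lies in $\Omega$.

**Step 3: extrapolation.** Fix a good pair $(x^*,w)$. This fixes $P_F$ and $\tilde g$. Set

$$\Gamma_0=e^2\max_FG_F(x^*)+2\eta .$$

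Fix also $F$, a unit vector $u$, and any $y$ with $|y|\le K(1+k^{-2})$. Let $Y(x)=\langle\nabla P_F(x+y),u\rangle$. On $E_j$, Eqn (5) and Lemma 2(b) give

$$|Y(g_j)|\le e\,G_F(g_j)+2\eta\le\Gamma_0 .$$

Now $Y(g_j)$ is a polynomial of degree at most $k$ in $w'$. Since the pair is good, the event of Lemma 1 intersects $E_j$. Thus

$$|\mathbb E_{w'}Y(g_j)|\le2\Gamma_0\quad\text{for all }j.\tag{6}$$

Consider

$$\Psi(a)=\sum_{l\ge0}\frac{(1-a^2)^l}{2^l\,l!}\big((\nabla^2)^lY\big)(a\tilde g).$$

The polynomial $(\nabla^2)^lY$ has degree at most $k-2l$, so $\Psi$ has degree at most $k$ in $a$. At $a=a_j$ it is the forward heat flow, and $\Psi(a_j)=\mathbb E_{w'}Y(g_j)$. At $a=a_*$ we have $1-a_*^2=-\rho^2$ and $a_*\tilde g=x^*+\rho w$, so

$$\Psi(a_*)=\langle\nabla H_F(x^*+\rho w+y),u\rangle .$$

Lemma 2(c) and Eqn (6) therefore show that every good pair satisfies

$$|\nabla H_F(x^*+\rho w+y)|\le4e\Gamma_0\quad\text{for all }F\text{ and all }|y|\le K(1+k^{-2}).\tag{7}$$

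**Step 4: from typical samples to all samples.** Fix a good $x^*$, and let $S$ be the set of $w$ for which $(x^*,w)$ is good. By Eqn (7), a sample $w_m$ can produce a vector longer than $4e\Gamma_0$ only if $\operatorname{dist}(w_m,S)>R(1+k^{-2})$. The set $S$ has probability at least $1/2$, so (F3) gives

$$\Pr(\Gamma>4e\Gamma_0)\le M\,e^{-R^2/2-R^2/k^2}\le2A_3\,dR^2\exp\Big(3\sqrt k\,R+\tfrac92k-\frac{R^2}{k^2}\Big).$$

We have $R^2/k^2\ge A_2k\sqrt\Lambda\,R$ and $R\ge\sqrt\Lambda$. The right-hand side is thus at most $\delta/2$ once $A_2$ is large in terms of $A_3$.

Finally, $Q_F$ varies by at most $\Delta+2\eta$ on $\mathbb B(x^*,K)$. Applying (F2) to $Q_F-Q_F(x^*)$ gives $G_F(x^*)\le k^2(\Delta+2\eta)/K$. Since $\eta=\epsilon/(4K)$, we obtain $\Gamma_0=O(k^2(\Delta+\epsilon)/K)$. ∎

### B.5 Proof of Theorem 1

Each latent moment is $(2B^2/r)$-Lipschitz, so the grid cover is an $\epsilon$-cover. Together with Propositions 2 and 3, this proves (a).

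For (b), suppose first that $\beta>1/4$. Then $d=O(K^2+\Lambda)$, and so $\Lambda=O(k_0)$. The grid has $\exp(O(d\Lambda))$ cubes, which is within Eqn (4).

Now let $\beta\le1/4$, and write $z_i=|x-x_i|^2$. On polynomials in $(z_i,z_j)$, the Laplacian in $x$ acts as

$$4z_i\partial_i^2+4z_j\partial_j^2+4\big(z_i+z_j-|x_i-x_j|^2\big)\partial_i\partial_j+2d(\partial_i+\partial_j).$$

Thus $H_F$ is a sum of $(n+1)^2$ explicit bivariate polynomials, and each vector of $V$ is computed in time polynomial in $n,d,k$. Moreover,

$$\log(2|V|+1)=O(R^2)=O(k^2K^2+k^6\Lambda).$$

By Propositions 3 and 4, with probability at least $1-\delta$ the tree has depth $O(k^4(1+\Delta/\epsilon)^2)$. The product of these two bounds controls the logarithm of the tree size. Since $k=O(k_0)$, this gives Eqn (4). ∎

## C PROOFS FOR THE CLASS PROBABILITIES

### C.1 Proof of Proposition 5

We use Gaussian interpolation, as in Chatterjee (2005). Let $(\mu_t,\Sigma_t)$, $t\in[0,1]$, move linearly from the moments at $x$ to those at $x'$, and let $f_t\sim\mathcal N(\mu_t,\Sigma_t)$. Then

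$$\frac d{dt}\mathbb E\,\sigma^c(f_t)=\sum_a\dot\mu_a\,\mathbb E\,\partial_a\sigma^c(f_t)+\frac12\sum_{a,b}\dot\Sigma_{ab}\,\mathbb E\,\partial_a\partial_b\sigma^c(f_t).$$

For the softmax, $\partial_a\sigma^c=\sigma^c(\mathbf 1_{a=c}-\sigma^a)$. Hence

$$\sum_a|\partial_a\sigma^c|=2\sigma^c(1-\sigma^c)\le\frac12,\qquad\sum_{a,b}|\partial_a\partial_b\sigma^c|\le\sigma^c\big(4(1-\sigma^c)^2+2\big)\le3 .$$

The logistic and probit functions obey the same two bounds. Integrating over $t$ gives the claim. ∎

### C.2 Proof of Theorem 2

Compute an $(\epsilon/4)$-cover $X$ with failure probability $\delta/2$. Estimate every $\pi^c(x)$, $x\in X$, to within $\epsilon/4$ by sampling the latent Gaussian. By Hoeffding's inequality, $O(\epsilon^{-2}\log(C|X|/\delta))$ samples per point give total failure probability $\delta/2$.

Let $\hat\pi$ be the smallest estimate for class $c$. Proposition 5 and the inclusion $X\subseteq T$ give

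$$\hat\pi-3\epsilon/4\le\pi^c_{\min}(T)\le\hat\pi+\epsilon/4 .$$

The maximum is treated symmetrically. The running time follows from Theorem 1. Under the additional assumptions, $\Lambda=O(\log d)$, $k_0=O(1)$ and $\Delta/\epsilon=O(1)$. ∎

## D PROOFS OF THE HARDNESS RESULTS

We reduce from gap Max-Cut. The input is a graph with $N$ vertices, edge set $E$ and maximum degree at most $b$, together with a number $t$. The task is to decide whether the maximum cut $\mathrm{mc}$ is at most $t$ or at least $t+aN$. For suitable absolute constants $a,b>0$ this is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The reduction from gap 3-SAT has linear size, so Gap-ETH excludes time $2^{o(N)}$.

Let $q(\xi)=-\sum_{\{i,j\}\in E}\xi_i\xi_j$. By multilinearity,

$$\max_{\xi\in[-1,1]^N}q(\xi)=2\,\mathrm{mc}-|E|.\tag{8}$$

Asymptotic notation below refers to $N\to\infty$. Rounding all inputs to polynomially many bits does not affect the estimates.

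**Lemma 4.** *Take labels $y_l\in\{\pm1\}$, with $+1$ for class 1, the logistic likelihood, and prior covariance $s^2e^{-|x-x'|^2/2}$ with $s^2\le1/n$. Let $h(x)=\sum_ly_le^{-|x-x_l|^2/2}$. Uniformly in $x$, the Laplace approximation satisfies*

$$\mu=\tfrac{s^2}2h+O(s^4n^2),\qquad\Sigma=s^2+O(s^4n),\qquad\pi^1=\tfrac12+\tfrac{s^2}8h+O(s^4n^2).$$

*For $r\le1$ one may take $B=2$.*

*Proof.* Let $\hat f$ be the posterior mode and $\sigma$ the logistic function. Then $\mu(x)=s^2\sum_ly_l\,\sigma(-y_l\hat f_l)\kappa_l(x)$ and $\hat f_l=\mu(x_l)$. Hence $|\mu|\le s^2n$ and $\sigma(-y_l\hat f_l)=\frac12+O(s^2n)$.

The variance is $s^2-s^4\sum_{l,l'}Z_{ll'}\kappa_l\kappa_{l'}$ with $0\preceq Z\preceq I/4$ (Rasmussen and Williams, 2006, Section 3.4). This gives the second estimate and the bound on $B$.

Finally, $\pi^1=1/2$ when $\mu=0$, and $\sigma'(f)=\frac14+O(f^2)$. So $\pi^1-\frac12=\mu\big(\frac14+O(\mu^2+\Sigma)\big)$. ∎

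### D.1 Proof of Theorem 3, parts (i) and (ii)

Let $d=Nm^2$ with $m\ge N$. Split the coordinates into $N$ equal blocks, let $u_i$ be the normalised indicator vector of block $i$, and put $\xi_i(x)=\langle u_i,x\rangle$. For each edge $\{i,j\}$, include the training points $\pm(u_i-u_j)$ with label $+1$ and $\pm(u_i+u_j)$ with label $-1$. Then $n\le2bN$ and

$$h(x)=-\frac4e\,e^{-|x|^2/2}\sum_{\{i,j\}\in E}\sinh\xi_i(x)\,\sinh\xi_j(x).$$

Choose

$$x_0=0,\qquad r=1/d,\qquad s^2=d^{-5},\qquad K=\sqrt N/c,\qquad c=\min\{a/(8b),\,1/2\}.$$

Let $T$ be the $L_\infty$ ball of radius $r/\sqrt d$ around $x^*$. As $x$ ranges over $T$, the vector $\xi(x)-\xi(x^*)$ ranges over $[-r/\sqrt N,r/\sqrt N]^N$.

With probability $1-o(1)$, the noisy point satisfies $|\xi(x^*)|\le2cr$ and $|x^*|\le2/\sqrt d$. The point $x^*=0$ satisfies the same bounds. Under these bounds, on $\mathbb B(x^*,r)$ we have $|\xi|\le2r$ and

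$$h=\tfrac4e\,q(\xi)+o(r^2),$$

because $\sum_{\{i,j\}\in E}|\xi_i\xi_j|\le b|\xi|^2/2$. Since $|\nabla q(\xi)|\le b|\xi|$, the shift by $\xi(x^*)$ changes $q$ by at most $4bcr^2\le ar^2/2$. By Eqn (8),

$$\Big|\max_{x\in T}q(\xi(x))-\frac{r^2}N\big(2\,\mathrm{mc}-|E|\big)\Big|\le\frac{ar^2}2 .$$

The error terms of Lemma 4 are $o(s^2r^2)$. So the values of $\pi^1_{\max}(T)$ in the two cases of gap Max-Cut lie on opposite sides of a known interval of length $(a/(2e)-o(1))s^2r^2$. The tolerance $\epsilon=as^2r^2/20$ distinguishes them. Lemma 4 also gives $\Delta=O(bs^2r^2)=O(\epsilon)$.

Taking $m=N$ and $x^*=0$ proves (i). With $m=N$ and a noisy point, time $d^{O(1)}\exp(o(K^2))$ is $2^{o(N)}$, which proves the first claim of (ii). For the second claim, take the least $m\ge N$ with $K\le\omega(d)\sqrt{\log d}$. Then $\log d=o(N)$, so polynomial time is again $2^{o(N)}$. In both cases $K\le d^{1/3}$ for large $N$. ∎

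### D.2 Proof of Theorem 3, part (iii)

Take $d=N$, $x_0=0$, $\theta=1/N$ and $r=\tau=\theta/\log N$. Let $T$ be the $L_\infty$ ball of radius $r/\sqrt N$ around $x^*$. With probability $1-o(1)$, we have $\mathbb B(x^*,r)\subseteq[-\theta,\theta]^N$.

Let $J=\lceil7\sqrt N\log N\rceil$, let $\mathrm{Ch}_J$ be the Chebyshev polynomial of degree $J$, and set

$$\phi(t)=\mathrm{Ch}_J\Big(\frac{\sinh(t/J)}{\sinh(\theta/J)}\Big)=\sum_{|m|\le J}\phi_m\,e^{mt/J}.$$

The coefficients satisfy $\sum_m|\phi_m|\le(3J/\theta)^J$. On $[-\theta,\theta]$ we have $|\phi|\le1$, and $\phi$ takes the values $\pm1$ alternately at points at most $2\pi\theta/J$ apart. It therefore takes both values on every subinterval of length $2r/\sqrt N$.

Let $b_m$ be the integer nearest to $J^2e^{m^2/(2J^2)}\phi_m$. On $[-\theta,\theta]$,

$$\sum_mb_m\,e^{-(t-m/J)^2/2}=e^{-t^2/2}\big(J^2\phi(t)+O(J)\big).$$

Let $e_1,\dots,e_N$ be the standard basis. For each edge $\{i,j\}$ and each pair $(m,m')$, include $|b_mb_{m'}|$ copies of $(me_i+m'e_j)/J$ with label $-\operatorname{sign}(b_mb_{m'})$. On $[-\theta,\theta]^N$ we have $|x|^2\le1/N$, so

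$$h(x)=J^4\big(q(\phi(x))+o(N)\big),$$

where $\phi$ acts on each coordinate. By Eqn (8), $\max_Th=J^4(2\,\mathrm{mc}-|E|+o(N))$. Also $|h|=O(J^4N)$ on the ball.

Apply Lemma 4 with $s^2=n^{-2}$. The tolerance $\epsilon=as^2J^4N/20$ distinguishes the two cases of gap Max-Cut, and $\Delta=O(\epsilon)$. Finally, $\Lambda=O(J\log N)=O(\sqrt N\log^2N)$. Both the reduction and an algorithm running in time $\exp(O(\Lambda^{2-\alpha}))$ would therefore take time $2^{o(N)}$, contradicting Gap-ETH. ∎
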